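# Universal Consistency for Regression Models with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when universally consistent learning is possible with an unbounded loss. For every continuous loss and every moment assumption on the target, we prove that a consistent rule exists if and only if the optimal risk can be approached by (possibly randomized) predictions whose losses are all bounded, up to additive constants, by one integrable function of the target. For convex regression losses this is the classical Nemitski condition, which is therefore necessary. It follows that a finite risk for all bounded models is enough for learning with the squared error or the Poisson deviance, but not with the Mean Absolute Percentage Error (MAPE) or the gamma deviance. For convex regression losses and unbounded targets, we also characterize the learnable assumptions that are not of moment type, and we show that regularized kernel regression is consistent whenever any rule is.

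**Keywords:** Universal Consistency; Unbounded Loss; Nemitski Loss; Mean Absolute Percentage Error; Kernel Regression.

## 1. Introduction

Since Stone [1], it has been known that the optimal mean squared error can be reached from data under the sole assumption $\mathbb EY^2<\infty$ on the target $Y$, see also [2]. This assumption says that constant models have a finite risk. Many applications rely on other unbounded losses, such as the MAPE $|a-y|/|y|$ in forecasting, or the gamma and Tweedie deviances in insurance. One might expect the analogue of Stone's theorem to hold for all of them.

The MAPE shows that the matter is not routine. De Myttenaere, Golden, Le Grand and Rossi [3] proved that Empirical Risk Minimization (ERM) is consistent for this loss when $|Y|$ is bounded away from zero. They asked whether that hypothesis can be removed, and whether the regularized kernel version is consistent. Behind both questions lies a general one: given a loss, which assumptions on the target allow *some* rule to be consistent?

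Sufficient conditions are well known. The theory of kernel methods uses *Nemitski losses*, which satisfy $l(a,y)\le b(y)+h(|a|)$ with $b$ integrable [4, 5]. Consistency has been proved for distance based losses of polynomial growth [6, 7], and the Nemitski property of ratio based losses is studied in [8]. Metric losses and their powers are learnable when constant models have a finite risk [9, 10].

On the negative side, a finite optimal risk is not enough for unbounded metric losses, and the learnable model classes have been characterized in the noiseless case [11]. The closest precedent for our main result is Kieffer's criterion for universal coding [12], see also [13], which concerns the logarithmic loss without explanatory variables. We know of no earlier necessary and sufficient condition for general losses.

Section 2 fixes the notations. Section 3 gives such a condition for every continuous loss and every moment assumption (Theorem 1). The main contribution is its necessity. That section also exhibits a problem that can be learned in probability but not almost surely. Section 4 makes the condition explicit for the usual losses: for instance, no rule is consistent for the MAPE under $\mathbb E|Y|^{-1}<\infty$, while any superlinear moment of $|Y|^{-1}$ suffices. Section 5 goes beyond moment assumptions for convex regression losses (Theorem 2). Section 6 proves that kernel regression reaches these limits (Theorem 3).

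## 2. General setting and notations

The data are described by a random pair $(X,Y)$ with values in $\mathbb R^d\times\mathcal Y$, and predictions belong to $\mathcal A$. Both $\mathcal Y$ and $\mathcal A$ are nonempty Polish spaces. The **loss** is a continuous function $l:\mathcal A\times\mathcal Y\to[0,\infty[$, and we set $l_*(y)=\inf_a l(a,y)$. A model is a Borel map $g:\mathbb R^d\to\mathcal A$. Its **risk** is $L(g)=\mathbb E\,l(g(X),Y)$, and $L^*=\inf_gL(g)$. Its empirical risk on an i.i.d. sample $D_n=(X_i,Y_i)_{i\le n}$ is $\widehat L_n(g)$.

A **rule** is a sequence of Borel maps $(U,D_n,x)\mapsto g_n(x)$, where $U$ is uniform on $[0,1]$ and independent of the data. Rules may thus be randomized.

An assumption on the target is a set $\mathcal Q$ of laws on $\mathcal Y$. We denote by $\mathcal P(\mathcal Q)$ the set of all laws of $(X,Y)$ for which the law of $Y$ belongs to $\mathcal Q$ and $L^*<\infty$. A rule is **consistent** if $L(g_n)\to L^*$ in probability for every law in $\mathcal P(\mathcal Q)$. It is **strongly consistent** if the convergence is almost sure. We call $\mathcal Q$ **learnable** if a consistent rule exists.

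We write $\mu[f]=\int f\,d\mu$, and $|\mu|$ for the mass of $\mu$.

**Definition 1.** Given Borel functions $\psi_1,\psi_2,\ldots$ from $\mathcal Y$ to $[0,\infty[$, the associated **moment class** is
$$\mathcal Q=\{Q:\ Q[l_*]<\infty\ \text{ and }\ Q[\psi_j]<\infty\text{ for all }j\}.$$
We set $\Psi_k=1+l_*+\psi_1+\dots+\psi_k$.

As $L^*\ge\mathbb E\,l_*(Y)$, the first condition removes no law from $\mathcal P(\mathcal Q)$. A single moment assumption corresponds to $\psi_j=\psi$ for all $j$, and the absence of any assumption to $\psi=0$.

A **mixed prediction** is a probability measure $m$ on $\mathcal A$, with loss $l(m,y)=\int l(a,y)\,m(da)$. Elements of $\mathcal A$ are called pure predictions. We set
$$R_Q(m)=Q[l(m,\cdot)],\qquad R^*_Q=\inf_aR_Q(a)=\inf_mR_Q(m).$$

Finally, let $\mathbb P_\mu$ denote sampling from $\mu/|\mu|$. If $|\mu|\ge1$ and $\rho$ is a finite positive measure, a coupling shows that, for every event $E$ depending on $(U,D_n)$,
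$$|\mathbb P_{\mu+\rho}(E)-\mathbb P_\mu(E)|\le n|\rho|.\tag{1}$$

## 3. Existence of a consistent rule

### 3.1. The domination condition

The MAPE illustrates the difficulty. Suppose that a rule has learned to predict a large value $M$ on some region. Let us add there a mass $p$ at a target value $y$ such that $p/|y|=M^{-1/2}$. If $p$ is small enough, the sample does not reveal this change. The moment $\mathbb E|Y|^{-1}$ increases by only $M^{-1/2}$, but the risk increases by about $M^{1/2}$. The following condition rules out such amplification.

**Definition 2.** Given a Borel function $b:\mathcal Y\to[0,\infty[$, a mixed prediction $m$ is **$b$-dominated** if $\sup_y\,(l(m,y)-b(y))<\infty$. Condition **(N)** holds if there is one function $b$ such that, for all $Q\in\mathcal Q$,
$$Q[b]<\infty\qquad\text{and}\qquad\inf\{R_Q(m):\ m\text{ is }b\text{-dominated}\}=R_Q^*.$$

Conditioning $m$ on a compact set $C$ multiplies its loss by at most $1/m(C)$, and $m(C)$ can be taken arbitrarily close to 1. After doubling $b$, we can therefore restrict (N) to compactly supported $m$. For those, $l(m,\cdot)$ is continuous.

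We say that $l$ has the **Jensen property** if, for each compactly supported $m$, some $a\in\mathcal A$ satisfies $l(a,\cdot)\le l(m,\cdot)$. Losses that are convex in $a\in\mathbb R$ have this property. It allows us to restrict (N) to pure predictions.

**Theorem 1.** *Let $l$ be a continuous loss and $\mathcal Q$ a moment class. The following are equivalent:*

1. *$\mathcal Q$ is learnable;*
2. *condition (N) holds;*
3. *some rule satisfies $\mathbb EL(g_n)\to L^*$ for every law in $\mathcal P(\mathcal Q)$.*

*In this case $b$ can be taken of the form $K\Psi_k$. If (N) holds with pure predictions, then ERM over a suitable increasing sequence of finite classes is strongly consistent.*

Since $L(g_n)\ge L^*$, the third statement implies the first. The rest follows from Propositions 1 and 2 below.

### 3.2. Necessity

Hiding a small mass far in the tail is an idea of Bahadur and Savage [14]. Here, however, the target value that harms a prediction depends on that prediction, which is random. We need a single perturbation that harms almost all outputs of the rule. The following form of the change of density theorems of Nikishin [15] and Yan [16] provides it.

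**Lemma 1.** *Let $\mathcal C$ be a nonempty convex set of random variables with values in $[0,\infty]$, and let $\theta=\inf_{\xi\in\mathcal C}\mathbb Ee^{-\xi}$. There is a random variable $w\in[0,1]$ such that $\mathbb Ew=\theta$ and $\mathbb E(w\xi)\le1$ for all $\xi\in\mathcal C$, with $0\cdot\infty=0$.*

*Proof.* Take $\xi_j\in\mathcal C$ such that $w_j=e^{-\xi_j}$ satisfies $\mathbb Ew_j\to\theta$. By convexity of $\mathcal C$,
$$\mathbb E(\sqrt{w_i}-\sqrt{w_j})^2\le\mathbb Ew_i+\mathbb Ew_j-2\theta\to0.$$
A subsequence of $(w_j)$ thus converges almost surely to some $w$, and $\mathbb Ew=\theta$.

Let $\xi\in\mathcal C$ and $s\in\,]0,1[$. Passing to the limit along $(1-s)\xi_j+s\xi\in\mathcal C$ gives $\mathbb E(w^{1-s}e^{-s\xi})\ge\mathbb Ew$. As $w^{1-s}\le(1-s)w+s$, we obtain
$$\mathbb E\big(w(1-e^{-s\xi})\big)\le\mathbb E\big((w^{1-s}-w)e^{-s\xi}\big)\le s.$$
We divide by $s$ and let $s\downarrow0$, using monotone convergence. ∎

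**Lemma 2.** *Let $\Psi:\mathcal Y\to[1,\infty[$ be Borel and let $c,\theta,\gamma>0$. Let $Q$ be such that $R_Q^*<\infty$ and $R_Q(m)>R_Q^*+\gamma$ for every $\frac{\Psi}{c\theta}$-dominated $m$. Let $\widehat m$ be a random mixed prediction with $R_Q(\widehat m)\le R_Q^*+\gamma$ almost surely. Then, for every $n$, there is a finitely supported positive measure $\nu$ on $\mathcal Y$ such that*
$$\nu[\Psi+n]\le c\qquad\text{and}\qquad\mathbb E\exp\big(-\nu[l(\widehat m,\cdot)]\big)<\theta.$$

*Proof.* The variables $\nu[l(\widehat m,\cdot)]$, for finitely supported $\nu$ with $\nu[\Psi+n]\le c$, form a convex set. If the claim fails, Lemma 1 gives a variable $w$ with $\mathbb Ew\ge\theta$. The mixed prediction $m=\mathbb E(w\widehat m)/\mathbb Ew$ satisfies $R_Q(m)\le R_Q^*+\gamma$. The inequality of Lemma 1, applied to $\nu=c\,\delta_y/(\Psi(y)+n)$, gives
$$l(m,y)\le\frac{\Psi(y)+n}{c\theta}\qquad\text{for all }y.$$
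So $m$ is $\frac{\Psi}{c\theta}$-dominated, a contradiction. ∎

Notice that $n$ affects only the additive constant in the last bound. This is why the sample size can be chosen after $Q$ in the next proof.

**Proposition 1.** *If a moment class is learnable, then (N) holds with $b=K\Psi_k$ for some $K$ and $k$.*

*Proof.* Suppose that $(g_n)$ is consistent and that (N) fails for all these functions $b$. Let $I_k=[k,k+1[\,\times[0,1[^{d-1}$ for $k\ge1$. We start from $n_0=1$ and a unit mass $\mu_0$ at some point $(0,y_0)$. Stage $k$ adds two measures carried by $I_k\times\mathcal Y$. We set
$$c_k=2^{-k}/n_{k-1},\qquad\theta_k=e^{-2k}.$$

*The visible part.* Since (N) fails for $b=\Psi_k/(c_k\theta_k)$, there are $Q_k\in\mathcal Q$ and $\gamma_k>0$ that satisfy the hypothesis of Lemma 2 for $(\Psi_k,c_k,\theta_k)$. Choose $q_k>0$ such that $q_k(Q_k[\Psi_k]+R^*_{Q_k})\le c_k$, and let
$$\mu'_k=\mu_{k-1}+q_k\,\mathrm{Unif}(I_k)\otimes Q_k.$$
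After normalization, this measure belongs to $\mathcal P(\mathcal Q)$, as checked below.

Let $\widehat m_n$ be the image of $\mathrm{Unif}(I_k)$ by $g_n$. Replacing $g_n$ by a constant on $I_k$ shows that, under $\mu'_k$,
$$L(g_n)-L^*\ge\frac{q_k}{|\mu_k'|}\big(R_{Q_k}(\widehat m_n)-R^*_{Q_k}\big).$$
By consistency, there is $n_k>n_{k-1}$ such that the event $R_{Q_k}(\widehat m_{n_k})\le R^*_{Q_k}+\gamma_k$ has probability at least $1-2^{-k}$.

*The hidden part.* We apply Lemma 2 conditionally on this event. It gives $\nu_k=\sum_{i\le r}p_i\delta_{y_i}$ with $\nu_k[\Psi_k+n_k]\le c_k$ and, by Markov's inequality,
$$\mathbb P_{\mu'_k}\big(\nu_k[l(\widehat m_{n_k},\cdot)]\le k\big)\le2^{-k}+e^k\theta_k<2^{1-k}.$$
Let $x_{i,s}$ be independent uniform points of $I_k$, independent of $(U,D_{n_k})$. By the strong law of large numbers for nonnegative variables, applied conditionally on $(U,D_{n_k})$,
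$$\sum_{i\le r}\frac{p_i}{S}\sum_{s\le S}l(g_{n_k}(x_{i,s}),y_i)\longrightarrow\nu_k[l(\widehat m_{n_k},\cdot)]\quad(S\to\infty)\quad a.s.$$
For $S$ large, the left hand side thus exceeds $k$ with probability greater than $1-2^{1-k}$. By Fubini's theorem, this remains true for some fixed distinct points $x_{i,s}$. We set
$$\rho_k=\sum_{i\le r,\,s\le S}\frac{p_i}{S}\,\delta_{(x_{i,s},y_i)},\qquad\mu_k=\mu_k'+\rho_k.$$

*Admissibility.* Let $\mu$ be the increasing limit of the $\mu_k$. Stage $k$ adds at most $2c_k$ to the mass and to the integral of $\Psi_k$, and it adds a finite amount to the integral of every $\Psi_j$. Hence $|\mu|\le3$ and $\mu[\Psi_j]<\infty$ for all $j$.

Consider the following model. At each $x_{i,s}$ it predicts some $a$ with $l(a,y_i)\le l_*(y_i)+1$. On the rest of $I_k$ it predicts some $a$ with $R_{Q_k}(a)\le R^*_{Q_k}+1$. Outside the cubes it is constant. Stage $k$ adds at most $2c_k$ to the integral of its loss. So the normalized versions of $\mu$ and of each $\mu_k'$ belong to $\mathcal P(\mathcal Q)$. For $\mu'_k$, this argument uses only the parts already constructed.

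*Divergence.* We have
$$|\mu-\mu_k'|\le\frac{c_k}{n_k}+\sum_{j>k}2c_j\le\frac{3\cdot2^{-k}}{n_k}.$$
By (1), under $\mu$ and with probability at least $1-5\cdot2^{-k}$,
$$L(g_{n_k})\ge\frac13\int l(g_{n_k}(x),y)\,d\rho_k(x,y)>\frac k3.$$
Thus $L(g_{n_k})\to\infty$ almost surely while $L^*<\infty$, a contradiction. ∎

### 3.3. Sufficiency

This direction follows the usual decomposition into approximation and estimation errors [2], after a reduction to countably many predictions.

**Proposition 2.** *If a moment class satisfies (N), then some rule satisfies $\mathbb EL(g_n)\to L^*$ on $\mathcal P(\mathcal Q)$. If (N) holds with pure predictions, then ERM over a suitable increasing sequence of finite classes is strongly consistent.*

*Proof.* Let $\mathcal M$ be the set of compactly supported $b$-dominated predictions, or the set of pure $b$-dominated ones in the second case. We may assume that $\inf_{\mathcal M}R_Q=R^*_Q$ for all $Q\in\mathcal Q$.

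*A countable subset.* Consider the pairs $(O,t)$, where $O$ belongs to a countable base of $\mathcal Y$ and $t$ is rational. We say that $m$ satisfies $(O,t)$ if $l(m,\cdot)\le t$ on $O$. For each integer $B$ and each finite list of pairs, select, if there is one, an element of $\mathcal M$ that satisfies the list and has $l(m,\cdot)\le b+B$. Let $m_1,m_2,\ldots$ be the selected elements.

Take $m\in\mathcal M$ with $l(m,\cdot)\le b+B$, and enumerate the pairs that it satisfies. Let $m^{(r)}$ be the element selected for $B$ and the first $r$ pairs. As $l(m,\cdot)$ is continuous, $\limsup_rl(m^{(r)},y)\le l(m,y)$ for all $y$. Fatou's lemma, with the integrable upper bound $b+B$, gives $\limsup_rR_Q(m^{(r)})\le R_Q(m)$. Therefore
$$\inf_iR_Q(m_i)=R_Q^*\qquad\text{for all }Q\in\mathcal Q.\tag{2}$$

*Approximation.* Let $h_1,h_2,\ldots$ enumerate the maps from $\mathbb R^d$ to $\{m_1,m_2,\ldots\}$ that are constant on each of finitely many disjoint dyadic cubes and on the complement of their union. We write $L(h_j)=\mathbb E\,l(h_j(X),Y)$.

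Fix a law in $\mathcal P(\mathcal Q)$. The conditional law $Q_x$ of $Y$ given $X=x$ belongs to $\mathcal Q$ for almost every $x$. The functions $r_i(x)=R_{Q_x}(m_i)$ are integrable, and by (2),
$$\lim_k\mathbb E\min_{i\le k}r_i(X)=\mathbb E\inf_ir_i(X)\le L^*.$$
The Borel map that selects the best of $m_1,\ldots,m_k$ coincides, outside a set of arbitrarily small probability, with some $h_j$ that takes its values among $m_1,\ldots,m_k$. As the $r_i$ are integrable, $\inf_jL(h_j)\le L^*$.

*Estimation.* Choose nondecreasing constants $B_j$ with $l(h_j(x),y)\le b(y)+B_j$. Let $k_n\le n$ increase to infinity so slowly that $B_{k_n}\le n^{1/4}$ for large $n$. Let $\widehat h_n$ be the first minimizer of $\widehat L_n$ among $h_1,\ldots,h_{k_n}$.

Let $\Delta_n\ge0$ be the largest amount by which the expectation of $\min(l(h_j(X),Y),2n^{1/4})$ exceeds its empirical mean, for $j\le k_n$. Hoeffding's inequality gives $\mathbb P(\Delta_n>\epsilon)\le ne^{-\epsilon^2\sqrt n/2}$. Since $\Delta_n\le2n^{1/4}$, it tends to zero almost surely and in expectation. For fixed $j$ and large $n$,
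$$L(\widehat h_n)\le\widehat L_n(h_j)+\Delta_n+\mathbb E\,(b(Y)-n^{1/4})_+.$$
Hence $\limsup L(\widehat h_n)\le L^*$ almost surely, and $\limsup\mathbb EL(\widehat h_n)\le L^*$. This settles the pure case.

In the general case, we use $U$ to draw $a_i\sim m_i$ for each $i$. We obtain $g_n$ by substituting $a_i$ for $m_i$ in $\widehat h_n$. Then $\mathbb E(L(g_n)\mid D_n)=L(\widehat h_n)$ and $L(g_n)\ge L^*$, which concludes the proof. ∎

### 3.4. Weak and strong consistency

By Theorem 1, the Jensen property makes the two notions of consistency attainable on the same moment classes. This fails for general losses. The example below also shows that mixed predictions cannot be removed from (N).

**Proposition 3.** *There are a continuous loss and a learnable moment class for which no rule is strongly consistent.*

*Proof.* Let $\mathcal A=\{(k,i):k\ge1,\ 1\le i\le k!\}$, and let $\mathcal Y$ be the countable set of finitely supported functions from $\mathcal A$ to $\{0,1,2,\ldots\}$. Both spaces are discrete. Let
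$$l((k,i),y)=\frac1k+y(k,i),\qquad\psi(y)=\max_k\frac1{k!}\sum_iy(k,i).$$
The uniform law $m_k$ on $\{(k,i):i\le k!\}$ satisfies $l(m_k,\cdot)\le1+\psi$, and $l(m_k,y)\to0$ for each $y$. By dominated convergence, (N) holds and $L^*=0$.

Suppose that a rule is strongly consistent. We take $X=0$ and write $g_n(0)=(k_n,i_n)$. Start from $n_0=0$ and the unit mass $\mu_0$ at $y=0$. At stage $s$, strong consistency under the finitely supported $\mu_{s-1}$ implies that $k_n\to\infty$ almost surely.

Let $r=s2^s$, and draw independent uniform residues $e_k$ modulo $r$ for $k\ge r$. Almost surely, some $n>n_{s-1}$ satisfies $k_n\ge r$ and $i_n\equiv e_{k_n}$. We can therefore fix the residues, an integer $K$ and $n_s>n_{s-1}$ so that, with probability at least $1-2^{-s}$, some $n\in\,]n_{s-1},n_s]$ satisfies
$$g_n(0)\in S_s=\{(k,i):\ r\le k\le K,\ i\equiv e_k\bmod r\}.$$
Let $y_s=n_sr\,\mathbb I_{S_s}$ and $\mu_s=\mu_{s-1}+2^{-s}n_s^{-1}\delta_{y_s}$. As $r$ divides $k!$ for $k\ge r$, we have $\psi(y_s)=n_s$.

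The limit $\mu$ satisfies $|\mu|\le2$ and $\mu[\psi]=1$. Under $\mu$, each element of $S_s$ has a risk of at least $s/2$. By (1), the rule outputs such an element at some time in $]n_{s-1},n_s]$ with probability at least $1-3\cdot2^{-s}$. Thus $\limsup L(g_n)=\infty$ almost surely, a contradiction. ∎

## 4. Effects of the loss on the required moments

### 4.1. Convex regression losses

Let $\mathcal A=\mathbb R$, and let $l(\cdot,y)$ be convex for each $y$. For integers $j\ge1$, the targets that call for a prediction beyond $\pm j$ are described by
$$V_j=\{y:l(j+1,y)<l(j,y)\},\qquad V_{-j}=\{y:l(-j-1,y)<l(-j,y)\}.$$
We call $l$ a **convex regression loss** if all these sets are nonempty. Its envelopes are
$$F_k(y)=\max_{|a|\le k}l(a,y)=\max(l(-k,y),l(k,y)).$$

**Proposition 4.** *For a convex regression loss, a moment class $\mathcal Q$ is learnable if and only if*
$$l(a,y)\le b(y)+h(|a|)\qquad\text{for all }a,y,$$
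*where $h$ is finite and nondecreasing and $Q[b]<\infty$ for all $Q\in\mathcal Q$. One can take $b=K\Psi_k$.*

*Proof.* The inequality implies (N). Conversely, if $\mathcal Q$ is learnable, then (N) holds with pure predictions and some $b=K\Psi_k$. Apply it to $Q=\delta_y$ with $y\in V_j$. Some $b$-dominated $a$ satisfies $l(a,y)<l(j,y)$, which forces $a>j$. Likewise, some $a<-j$ is $b$-dominated. By convexity the $b$-dominated predictions form an interval, which is therefore $\mathbb R$. We take $h(t)=\sup_y(F_t(y)-b(y))_+$. ∎

It is essential here that the same $b$ serves for all the laws of $\mathcal Q$.

### 4.2. The usual losses

**Proposition 5.** *For each loss in the table, the assumption $\mathbb E\psi(Y)<\infty$ is learnable if and only if $\psi$ satisfies the stated condition. The deviances predict the mean $e^a$.*

| Loss | $l(a,y)$ | Condition on $\psi$ |
|---|---|---|
| Power, $p\ge1$, $y\in\mathbb R$ | $\lvert a-y\rvert^p$ | $\liminf_{\lvert y\rvert\to\infty}\psi(y)/\lvert y\rvert^p>0$ |
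| Poisson, $y\ge0$ | $y\log y-ay-y+e^a$ | $\liminf_{y\to\infty}\psi(y)/(y\log y)>0$ |
| MAPE, $y\ne0$ | $\lvert a-y\rvert/\lvert y\rvert$ | $\lim_{y\to0}\lvert y\rvert\psi(y)=\infty$ |
| Tweedie, $1<p<2$, $y\ge0$ | $\frac{e^{(2-p)a}}{2-p}+\frac{ye^{(1-p)a}}{p-1}-\frac{y^{2-p}}{(p-1)(2-p)}$ | $\lim_{y\to\infty}\psi(y)/y=\infty$ |
| Gamma, $y>0$ | $ye^{-a}+a-\log y-1$ | $\lim_{y\to\infty}\psi(y)/y=\infty$ and $\liminf_{y\to0}\psi(y)/\log\frac1y>0$ |

*Proof.* These are convex regression losses with $l_*=0$. By Proposition 4, we must decide whether a single $K$ makes every $a$ a $K\psi$-dominated prediction. Each $l(a,\cdot)$ is bounded on compact sets. At each end of $\mathcal Y$ where the loss is unbounded, $l(a,y)/\varphi(y)\to c(a)$ for some $\varphi$ that tends to infinity. In the order of the table, the pairs $(\varphi,c)$ are
$$(|y|^p,1),\quad(y\log y,1),\quad(|y|^{-1},|a|),\quad\Big(y,\frac{e^{(1-p)a}}{p-1}\Big),\quad(y,e^{-a}),\quad\Big(\log\frac1y,1\Big).$$
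Domination of $a$ at that end requires $c(a)\le K\liminf\psi/\varphi$, and strict inequality is sufficient. So the condition is $\liminf\psi/\varphi>0$ when $c$ is bounded, and $\psi/\varphi\to\infty$ when it is not. ∎

The analogue of Stone's theorem thus holds for the first two losses and fails for the last three. For the MAPE, no rule is consistent under $\mathbb E|Y|^{-1}<\infty$, although all bounded models then have a finite risk. On the other hand, the lower bound on $|Y|$ used in [3] can be replaced by $\mathbb E\big(|Y|^{-1}\log_+|Y|^{-1}\big)<\infty$ if the model classes are chosen as in Proposition 2. For these three losses there is no weakest admissible $\psi$, as it can be replaced by $\sqrt{\psi\varphi}$ near the end where $c$ is unbounded.

### 4.3. Other prediction spaces

**Proposition 6.** *Consider the assumption $\mathbb E\psi(Y)<\infty$.*

1. *Let $\mathcal A=\mathcal Y$ be complete and separable for a metric $D$, let $l=D^p$ with $p>0$, and fix $y_0\in\mathcal Y$. The assumption is learnable if and only if $D(y_0,\cdot)^p\le K(1+\psi)$ for some $K$.*
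2. *Let $\mathcal Y=\mathbb N$, let $\mathcal A\subset\ell^1$ be the set of positive probability vectors, and let $l(a,y)=-\log a(y)$. The assumption is learnable if and only if $\sum_ye^{-K\psi(y)}<\infty$ for some $K$.*

*Proof.* In both cases $l_*=0$, and learnability provides a $K\psi$-dominated $m$.

In the first case, necessity follows from $D(y_0,y)^p\le2^p(l(m,y_0)+l(m,y))$. Sufficiency follows from $l(a,y)\le2^p(D(y_0,y)^p+D(a,y_0)^p)$.

In the second case, Jensen's inequality shows that the barycenter $a$ of $m$ satisfies $a(y)\ge e^{-B-K\psi(y)}$ for some $B$, which gives necessity. Conversely, let $\pi\in\mathcal A$ be proportional to $e^{-K\psi}$. For $s\in\,]0,1[$, the prediction $(1-s)a+s\pi$ is $K\psi$-dominated, and its loss is at most $l(a,\cdot)-\log(1-s)$. So (N) holds. ∎

The first statement shows that the hypothesis of [9] is the weakest possible moment assumption. The second is a version of Kieffer's criterion [12] with explanatory variables.

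## 5. Consistency under arbitrary assumptions on the target

Assumptions such as membership in a parametric family, or a shape constraint, are not of moment type. Under them, the sample may carry information about the unseen tail of $Y$. For convex regression losses we identify exactly the information that is needed. The criterion is close in spirit to the data-derived guarantees of [17].

### 5.1. Safe radii

**Definition 3.** A **safe radius** for $\mathcal Q$ is a sequence of statistics $\kappa_n(U,Y_1,\ldots,Y_n)\in\{1,2,\ldots\}$ such that, for i.i.d. targets from any $Q\in\mathcal Q$,
$$\kappa_n\to\infty\qquad\text{and}\qquad Q[(F_{\kappa_n}-n)_+]\to0\qquad\text{in probability.}$$

This notion involves neither explanatory variables nor models.

**Theorem 2.** *Let $l$ be a convex regression loss. Let $\mathcal Q$ be any set of laws under which constants have a finite risk and the target is unbounded, in the sense that $Q(V_j)>0$ for all integers $j\ne0$. Then $\mathcal Q$ is learnable if and only if it has a safe radius.*

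Sufficiency follows from Theorem 3 below. For necessity, we apply the next lemma to $l(a,y)$ and to $l(-a,y)$, and we take the minimum of the two statistics. Let
$$F_k^+=\max_{0\le a\le k}l(a,\cdot)=\max(l(0,\cdot),l(k,\cdot)).$$

**Lemma 3.** *Assume that $Q[F_j]<\infty$ and $Q(V_j)>0$ for all $j\ge1$ and $Q\in\mathcal Q$. If $\mathcal Q$ is learnable, there are statistics $\kappa_n$ that satisfy Definition 3 with $F^+$ in place of $F$.*

*Proof.* We attach artificial inputs to the observed targets, and we record how far a consistent rule is willing to predict. The integer $j$ stands for the input $(j,0,\ldots,0)$.

*Artificial inputs.* A *scheme* is a finite or infinite list of triples $(j_s,t_s,p_s)$, where $j_s,t_s$ are positive integers and $p_s\in[0,1]$ is rational. Given $Y$, it generates $X$ as follows. We draw independently $J$, with $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$, and Bernoulli variables $\zeta_s$ of parameters $p_s$. Let
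$$E_s=\{\zeta_s=1,\ l(j_s,Y)>t_s\}.$$

- If $J\ge1$ and $Y\in V_J$, we set $X=J$.
- If $J=0$ and there is a last $s$ for which $E_s$ occurs, we set $X=j_s$.
- Otherwise we set $X=0$.

This requires no knowledge of $Q$, and the resulting law belongs to $\mathcal P(\mathcal Q)$.

*The statistic.* Enumerate the finite schemes, including the empty one, as $\sigma_1,\sigma_2,\ldots$ Choose integers $N_i\ge i$ that exceed all the $j_s$ of $\sigma_i$. Let $g_n^i$ be the output of the rule when the inputs are generated from $Y_1,\ldots,Y_n$ by $\sigma_i$. We define $\kappa_n$ as the largest $k\in\{1,\ldots,n\}$ such that
$$g^i_n(j)>j\qquad\text{for all pairs }(i,j)\text{ with }N_i<j\le k.$$

Under $\sigma_i$, an input $j>N_i$ has positive probability, and the conditional law of $Y$ there is $Q(\cdot\mid V_j)$. The conditional risk $R$ is finite and convex, with $R(j+1)<R(j)$. Hence $g(j)\le j$ implies
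$$L(g)-L^*\ge\mathbb P(X=j)\,(R(j)-R(j+1))>0.$$
By consistency, $\mathbb P(g^i_n(j)>j)\to1$. Each $k$ involves finitely many pairs, so $\kappa_n\to\infty$ in probability.

We show next that $Q[(F^+_{\kappa_n}-n^2)_+]\to0$ in probability. The statistics $\kappa_{\lfloor\sqrt n\rfloor}$ then prove the lemma.

*Harmful triples.* Suppose that this convergence fails for some $Q\in\mathcal Q$. There is $\epsilon\in\,]0,1[$ such that, for $n$ in an infinite set $\mathcal N$, the integral exceeds $2\epsilon$ with probability at least $\epsilon$. For $n\in\mathcal N$, let $j(n)$ be the least $k\ge1$ with $Q[(F_k^+-n^2)_+]>2\epsilon$. Then
$$\mathbb P(\kappa_n\ge j(n))\ge\epsilon,\tag{3}$$
and $j(n)\to\infty$ because each $F_k^+$ is integrable.

For large $n\in\mathcal N$ we have $Q[(l(0,\cdot)-n^2)_+]\le\epsilon$, and thus
$$\tau_n=\mathbb E\big(l(j(n),Y)\,\mathbb I_{l(j(n),Y)>n^2}\big)\in\,]\epsilon,\infty[.$$
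Choose a rational $p(n)\in[0,1]$ with $\epsilon\le p(n)\tau_n\le1$. The event $E$ associated with the triple $(j(n),n^2,p(n))$ satisfies
$$\mathbb P(E)\le n^{-2},\qquad\mathbb E\big(l(j(n),Y)\,\mathbb I_E\big)\ge\epsilon.\tag{4}$$

*An infinite scheme.* We list these triples along a sequence $n_1<n_2<\cdots$ in $\mathcal N$, and we write $j_s=j(n_s)$. At step $s$, the first $s-1$ triples form some scheme $\sigma_i$. We choose $n_s\ge2n_{s-1}$ (with $n_0=1$) so large that $j_s>N_i$ and
$$\mathbb E\big(l(j_r,Y)\,\mathbb I_{E_s}\big)\le\epsilon2^{-s}\qquad\text{for all }r<s.\tag{5}$$
This is possible by (4) and the integrability of $l(j_r,Y)$.

The inputs generated by the infinite scheme and by $\sigma_i$ differ only on $\bigcup_{r\ge s}E_r$, which has probability at most $2n_s^{-2}$. By (3), the rule trained under the infinite scheme therefore satisfies
$$\mathbb P(g_{n_s}(j_s)>j_s)\ge\epsilon-2/n_s.\tag{6}$$
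Moreover, $X=j_s$ on $\{J=0\}\cap E_s\setminus\bigcup_{r>s}E_r$. So (4) and (5) give $\mathbb E(l(j_s,Y)\mathbb I_{X=j_s})\ge\epsilon/4$.

For $a>j_s$, convexity gives $l(j_s,y)\le l(a,y)+l(0,y)$. On the event in (6), replacing $g_{n_s}(j_s)$ by 0 thus shows that
$$L(g_{n_s})-L^*\ge\frac\epsilon4-2\,\mathbb E\big(l(0,Y)\,\mathbb I_{X=j_s}\big).$$
The last term tends to zero, as the $j_s$ are distinct. This contradicts consistency. ∎

### 5.2. The case of the MAPE

For the MAPE, the criterion becomes a question about one real parameter. Let $W=1/|Y|$.

**Proposition 7.** *Let $\mathcal Q$ be any set of laws on $\mathbb R\setminus\{0\}$ that are unbounded above and satisfy $Q[W]<\infty$. Then $\mathcal Q$ is learnable for the MAPE if and only if there are statistics $\eta_n(U,Y_1,\ldots,Y_n)$ such that, for all $Q\in\mathcal Q$,*
$$\eta_n\to Q[W]\text{ in probability}\qquad\text{and}\qquad\mathbb P(\eta_n\ge Q[W])\to1.$$

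*Proof.* Here $V_j=\,]j+\frac12,\infty[$ for $j\ge1$, $F_k=kW+1$ and $F_k^+\ge kW-1$. Let $t=\lfloor n^{1/4}\rfloor$, and let $\overline W_n$ be the empirical mean of $\min(W_i,t+1)$. By Chebyshev's inequality, $\overline W_n$ is within $n^{-1/8}$ of its expectation with probability tending to one.

If $\mathcal Q$ is learnable, Lemma 3 gives $\kappa_t\,Q[(W-t-1)_+]\to0$ in probability. So we can take
$$\eta_n=\frac1n\sum_{i=1}^nW_i+n^{-1/8}+\frac1{\kappa_t}.$$

Conversely, let $\epsilon_n=(\eta_n-\overline W_n)_++n^{-1/8}$. It tends to zero in probability, and it bounds $Q[(W-t-1)_+]$ with probability tending to one. Let $\kappa_n=\max(1,\lfloor\epsilon_n^{-1/2}\rfloor)$, which is at most $n^{1/16}$. For large $n$ we have $(F_{\kappa_n}-n)_+\le\kappa_n(W-t-1)_+$. As $\kappa_n\epsilon_n\to0$ in probability, $\kappa_n$ is a safe radius, and Theorem 3 applies. ∎

## 6. Kernel regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel on $\mathbb R^d$. We assume that $\|f\|_\infty\le\|f\|_{\mathcal H}$ and that $\mathcal H$ is a dense subspace of $C_0(\mathbb R^d)$. The Gaussian kernel has these properties [18]. The **kernel rule** outputs $g_n=f_n+\beta_n$, where $(f_n,\beta_n)\in\mathcal H\times\mathbb R$ is any measurable choice that minimizes, up to $1/n$,
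$$\widehat L_n(f+\beta)+\lambda_n\|f\|^2_{\mathcal H}.$$
For the MAPE, this is the method of [3] up to the scaling of $\lambda_n$.

We assume that $R_Q(a)\to\infty$ as $|a|\to\infty$ for each $Q\in\mathcal Q$. By Fatou's lemma, this holds if $l(\cdot,y)$ is coercive for all $y$, as it is for the MAPE. It also holds if $Q(V_1)>0$ and $Q(V_{-1})>0$, as in Theorem 2.

**Theorem 3.** *Let $l$ be a convex regression loss. Let $\mathcal Q$ be as above, with a finite risk for all constants, and let $\kappa_n$ be a safe radius. Set*
$$t_n=\lfloor n^{1/8}\rfloor,\qquad k_n=\min(\kappa_{t_n},t_n),\qquad\lambda_n=1/k_n.$$
*Then the kernel rule is consistent. It is strongly consistent if $\kappa_n$ is deterministic.*

*Proof.* *Approximation.* Let $g$ have a finite risk. The losses of its truncations to $[-k,k]$ are bounded by $l(0,Y)+l(g(X),Y)$, so their risks tend to $L(g)$. A model bounded by $k$ is an almost sure limit of compactly supported continuous functions bounded by $k$, and hence of elements of $\mathcal H$ bounded by $k+1$. Domination by $F_{k+1}$ gives $\inf_{f\in\mathcal H}L(f)=L^*$.

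*Size of the solution.* Comparison with the null model gives
$$\|f_n\|^2_{\mathcal H}\le k_n(\widehat L_n(0)+1),\qquad\widehat L_n(g_n)\le\widehat L_n(0)+1.$$
Choose $A>0$ with $R_Q(\pm A)>2R_Q(0)+1$. If $\beta_n>\|f_n\|_{\mathcal H}+A$, then $g_n>A$ everywhere, and convexity yields
$$\widehat L_n(A)\le\widehat L_n(0)+\widehat L_n(g_n)\le2\widehat L_n(0)+1.$$
Almost surely, this fails for large $n$. The case of negative $\beta_n$ is symmetric. So $\|f_n\|_{\mathcal H}+|\beta_n|=O(\sqrt{k_n})$ almost surely, and
$$\|f_n\|_{\mathcal H}+|\beta_n|\le k_n-1\tag{7}$$
with probability tending to one. If $\kappa_n$ is deterministic, then almost surely (7) holds for large $n$.

*Estimation.* For an integer $1\le k\le t_n$, consider the functions
$$(x,y)\mapsto l(f(x)+\beta,y)\,\mathbb I_{F_k(y)\le2t_n},\qquad\|f\|_{\mathcal H}+|\beta|\le k-1.$$
They take values in $[0,2t_n]$. Let $\Delta_{n,k}$ be the supremum over them of the expectation minus the empirical mean.

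A convex function with values in $[0,2t_n]$ on $[-k,k]$ is $2t_n$-Lipschitz on $[-k+1,k-1]$. The Rademacher average of the models $f+\beta$ above is at most $2k/\sqrt n$. Symmetrization, contraction and the bounded differences inequality [19] therefore give
$$\mathbb E\Delta_{n,k}\le\frac{8t_nk}{\sqrt n}\le8n^{-1/4},\qquad\mathbb P\big(\Delta_{n,k}>8n^{-1/4}+\epsilon\big)\le e^{-n\epsilon^2/(2t_n^2)}.$$
By the Borel–Cantelli lemma, $\Delta_n=\max_{k\le t_n}(\Delta_{n,k})_+$ tends to zero almost surely.

Finally, $F_k\,\mathbb I_{F_k>2t_n}\le2(F_k-t_n)_+$. When (7) holds, we thus have, for every $f\in\mathcal H$,
$$L(g_n)\le\widehat L_n(f)+\frac{\|f\|_{\mathcal H}^2}{k_n}+\frac1n+\Delta_n+2Q[(F_{k_n}-t_n)_+].$$
Since $k_n\le\kappa_{t_n}$, the right hand side tends to $L(f)$ in probability, and almost surely in the deterministic case. The approximation step concludes the proof. ∎

Every learnable moment class has a deterministic safe radius. Indeed, Proposition 4 gives $F_k\le b+h(k)$, and it suffices to let $\kappa_n\to\infty$ with $h(\kappa_n)\le n/2$ for large $n$. The MAPE kernel rule, suitably regularized, is therefore strongly consistent under every moment assumption under which any rule is consistent.

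For instance, if $\mathbb E|Y|^{-p}<\infty$ for some $p>1$, then $Q[(F_k-n)_+]\le k^p(n-1)^{1-p}\,\mathbb E|Y|^{-p}$ for $n\ge2$. So $\kappa_n=\lceil\log(n+1)\rceil$ is safe, and the resulting $\lambda_n$, of order $1/\log n$, works without knowledge of $p$.

## 7. Conclusion

Under moment assumptions, universal consistency is possible exactly when one integrable function dominates the losses of enough predictions. For convex regression losses and unbounded targets, a general assumption that gives constants a finite risk is learnable exactly when it has a safe radius, and kernel regression is then consistent. For the MAPE, these results answer both questions of [3].

The results concern assumptions on the law of the target alone, and they give no rates. Two questions remain open. The first is to characterize strong consistency for losses without the Jensen property, where Proposition 3 shows that (N) is not enough. The second is to treat assumptions on the joint law of $(X,Y)$, such as bounds on conditional moments.
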